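\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\normalfont(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\qq}{\mathcal{Q}}
\newcommand{\env}{\mathbin{\square}\qq}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
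\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\od}{od}

\begin{document}
\title{Resolvent Expectations of Normal Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
\textbf{Abstract.}
The relaxation of a stochastic convex feasibility problem is governed by a resolvent expectation of normal cone operators, whose resolvent is an expectation of projections. We ask which operators can be produced in this way. Exact representations are restrictive: a lower semicontinuous convex function is an integral proximal comixture of indicator functions if and only if it has a convex square root. Nevertheless, in infinite dimension, every proximity operator is a limit of averages of projections, uniformly on bounded sets. We find the order of the worst-case error on the unit ball for every number $m$ of sets and every dimension. With $n=\min\{m,\dim\X\}$, it is $1/\sqrt n$ for proximity operators and $1/n$ for Moreau envelopes. If skew linear terms are added to the normal cones, then resolvent averages are dense among all maximally monotone operators in infinite dimension. By contrast, in each finite dimension greater than one, some resolvent stays at distance at least $1/288$ from all such averages, even if arbitrary subdifferentials replace the normal cones.

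\medskip
\textbf{Keywords.}
Convex feasibility, integral proximal comixture, Kashin decomposition, monotone operator, projection, proximal expectation, resolvent expectation.
\end{quote}

\section{Introduction}

Averaging projections is a basic way of treating convex constraints that may have no common point. For a random closed convex set $C_\omega$, it leads to the expected projection $\EE\proj_{C_\omega}$ and to the minimization of the mean squared distance to $C_\omega$ \cite{BF}. B\`ui and Combettes \cite{BC} have placed this construction in a general theory of integral resolvent mixtures and resolvent expectations, and they use that theory to relax systems of monotone inclusions. Feasibility problems are the special case in which the operators are normal cones. Once relaxed, however, any such system is described by a single maximally monotone operator. This raises the question of how special the operators that come from normal cones are. In other words, which proximity operators are expectations of projections, and how far from such expectations can the others be?

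Earlier work studies the properties of a given average. Moreau \cite{Mor} showed that an average of proximity operators is a proximity operator. Many further properties pass to resolvent averages \cite{BBMW} and to mixtures \cite{BC,Com,CC}. The closest work to ours is that of Bauschke, B\`ui, and Wang \cite{BBW}, who extend results of Zarantonello \cite{Zar} and determine when a linear combination of projections is again a projection. The converse problem has been studied for linear operators \cite{CW}, where the spectral theorem shows that every linear proximity operator is an expectation of orthogonal projections. We are not aware of density results or error bounds in the nonlinear case. For operators that are not subdifferentials, the simplest remedy is to add a skew linear term. Borwein and Wiersma \cite{BW} showed that not every monotone operator is the sum of a subdifferential and such a term, but this does not say what the resolvent averages of these sums can achieve.

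We obtain the following answers.
\begin{itemize}
\item
The integral proximal comixtures of indicator functions are exactly the functions in $\Gamma_0(\X)$ with a convex square root. A single set in a space with one more dimension always suffices (Theorem~\ref{t:exact}).
\item
The worst-case error in approximating a proximity operator on the unit ball by an average of $m$ projections is of order $1/\sqrt{\min\{m,\dim\X\}}$. For Moreau envelopes it is of order $1/\min\{m,\dim\X\}$. Upper and lower bounds match up to absolute constants, and arbitrary expectations are covered by $m=+\infty$ (Theorem~\ref{t:main}).
\item
In infinite dimension, resolvent averages of sums of a normal cone and a skew operator approximate every maximally monotone operator. In finite dimension there is a gap which, unlike the previous one, does not shrink as the dimension grows (Theorem~\ref{t:skew}).
\end{itemize}

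Section~\ref{s:2} collects notation and known facts. Exact representations are treated in Section~\ref{s:3}, the approximation of proximity operators in Section~\ref{s:4}, and that of general resolvents in Section~\ref{s:5}. Section~\ref{s:6} returns to relaxed systems of inclusions.

\section{Notation and background}\label{s:2}

Standard facts of convex analysis and monotone operator theory can be found in \cite{Book}. Throughout, $\X\neq\{0\}$ is a separable real Hilbert space with closed unit ball $B$, and $\qq=\norm{\cdot}^2/2$. For a scalar- or vector-valued mapping $F$ on $\X$, we set
\[
\norm{F}_B=\sup_{x\in B}\norm{F(x)}
\quad\text{and}\quad
\Delta F(x,v)=F(x+v)+F(x-v)-2F(x).
\]

The resolvent of a maximally monotone operator $A$ is $J_A=(\Id+A)^{-1}$. By Minty's theorem, the resolvents are the firmly nonexpansive operators $T\colon\X\to\X$, that is, those for which $2T-\Id$ is nonexpansive. A bounded linear operator $S$ is skew if $S^*=-S$, and $A+S$ is then maximally monotone.

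The class of proper lower semicontinuous convex functions on $\X$ is $\Gamma_0(\X)$. A function $f\in\Gamma_0(\X)$ is determined by its Moreau envelope $f\env$. Moreover, $\prox_f=J_{\partial f}$ and $\nabla(f\env)=\Id-\prox_f$. A nonempty closed convex set $C$ has indicator function $\iota_C$, distance function $d_C$, normal cone operator $N_C$, and projection $\proj_C=J_{N_C}$. For $x\notin C$, we put
\[
\nu_C(x)=\frac{x-\proj_Cx}{d_C(x)},
\quad\text{so that}\quad
(\forall y\in C)\;\;\scal{y-\proj_Cx}{\nu_C(x)}\leq0.
\]

\begin{definition}[{\cite[Definitions~3.9 and 4.6, Proposition~4.8]{BC}}]\label{d:exp}
Let $(\Omega,\mathcal F,\PP)$ be a complete probability space with expectation $\EE$. We call a family $(A_\omega)_{\omega\in\Omega}$ of maximally monotone operators on $\X$ \emph{admissible} if $\omega\mapsto J_{A_\omega}x$ is measurable for every $x$ and $\EE\norm{J_{A_\omega}0}^2<+\infty$. Its \emph{resolvent expectation} is the operator with resolvent $\EE J_{A_\omega}$. A family $(C_\omega)_{\omega\in\Omega}$ of nonempty closed convex sets is admissible if $(N_{C_\omega})_{\omega\in\Omega}$ is. The resolvent expectation of these normal cones is $\partial g$, where the \emph{proximal expectation} $g\in\Gamma_0(\X)$ of $(\iota_{C_\omega})_{\omega\in\Omega}$ satisfies
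\begin{equation}\label{e:exp}
g\env=\tfrac12\EE d_{C_\omega}^2
\quad\text{and}\quad
\prox_g=\EE\proj_{C_\omega}.
\end{equation}
\end{definition}

\begin{lemma}\label{l:known}
The following facts are known.
\begin{enumerate}
\item\label{k:comp}
\textup{\cite{Com}}
Let $\Y$ be a closed subspace of $\X$. If $T$ is a resolvent (respectively, a proximity operator) on $\X$, then $\proj_\Y\circ T|_\Y$ is a resolvent (respectively, a proximity operator) on $\Y$.
\item\label{k:kashin}
\textup{(Kashin \cite{Kas}; see \cite[Lecture~4]{Ball})}
There is an absolute constant $\kappa\in\left]0,1/2\right]$ such that every Euclidean space of dimension $k\geq1$ has two orthonormal bases $(b_i)$ and $(b_i')$ which satisfy, for every $x$,
\[
\max\Big\{\sum_{i=1}^k|\scal{x}{b_i}|,\sum_{i=1}^k|\scal{x}{b'_i}|\Big\}\geq2\kappa\sqrt k\,\norm{x}.
\]
\item\label{k:poinc}
\textup{(Gaussian Poincar\'e inequality; see \cite[Chapter~3]{BLM})}
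Under a Gaussian measure with covariance $\sigma^2\Id$ on a Euclidean space, a $1$-Lipschitzian real function has variance at most $\sigma^2$.
\end{enumerate}
\end{lemma}

The constant $\kappa$ is fixed from now on. The next lemma is a special case of known interpolation theorems for functions with a Lipschitzian gradient \cite{THG,Wel}. We include its short proof.

\begin{lemma}\label{l:interp}
Let $Z$ be a nonempty subset of $\X$ and let $R\colon Z\to\X$ satisfy
\begin{equation}\label{e:interp}
(\forall x,y\in Z)\quad
2|\scal{Rx+Ry}{x-y}|+\norm{Rx-Ry}^2\leq\norm{x-y}^2.
\end{equation}
Then there exists $f\in\Gamma_0(\X)$ such that $2\prox_f-\Id$ coincides with $R$ on $Z$.
\end{lemma}
\begin{proof}
For $x\in Z$, put $p_x=(x+Rx)/2$, $u_x=(x-Rx)/2$, and $\beta_x=\norm{x}^2/4-\norm{u_x}^2/2$. Expanding the squares gives
\[
8\big(\beta_y-\beta_x-\scal{p_y-p_x}{u_x}\big)
=\norm{x-y}^2-\norm{Rx-Ry}^2+2\scal{Rx+Ry}{y-x}\geq0.
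\]
Hence $f=\sup_{x\in Z}(\beta_x+\scal{\cdot-p_x}{u_x})$ satisfies $f(p_y)=\beta_y$ for every $y\in Z$. Thus $f\in\Gamma_0(\X)$ and $u_y\in\partial f(p_y)$, that is, $\prox_fy=p_y$.
\end{proof}

\section{Integral proximal comixtures of indicator functions}\label{s:3}

The integral proximal comixture of \cite[Definition~4.2]{BC} is built from a Hilbert direct integral $\HH$ of spaces $\mathsf H_\omega$ over a measure $\mu$, functions $f_\omega$, which we take in $\Gamma_0(\mathsf H_\omega)$, and bounded linear operators $L_\omega\colon\X\to\mathsf H_\omega$ with $0<\int\norm{L_\omega}^2\mu(d\omega)\leq1$. These data are subject to the measurability and integrability conditions of \cite[Assumptions~3.2 and 4.1]{BC}. We need only the following facts, which are contained in \cite[Theorem~4.3(ii) and (xi)]{BC} and its proof. The operator $L\colon\X\to\HH\colon x\mapsto(L_\omega x)_\omega$ has norm at most $1$, the function $F\colon y\mapsto\int f_\omega(y(\omega))\mu(d\omega)$ is in $\Gamma_0(\HH)$, and the comixture is the function $g\in\Gamma_0(\X)$ such that
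\begin{equation}\label{e:comix}
g\env=(F\env)\circ L.
\end{equation}
Proximal expectations correspond to $\mu=\PP$ and $L_\omega=\Id$ \cite[Proposition~4.7]{BC}.

\begin{theorem}\label{t:exact}
For $g\in\Gamma_0(\X)$, the following are equivalent:
\begin{enumerate}
\item\label{x:1}
$g$ is an integral proximal comixture of indicator functions of nonempty closed convex sets.
\item\label{x:2}
$g\geq0$ and $\sqrt g$ is convex.
\item\label{x:3}
$g\env=d_C^2(\cdot,0)/2$ for some nonempty closed convex set $C\subset\X\oplus\RR$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{x:1}$\Rightarrow$\ref{x:2}:
In \eqref{e:comix}, $F$ takes only the values $0$ and $+\infty$. Thus $F=\iota_C$ for a nonempty closed convex set $C\subset\HH$, and $g\env=(d_C^2\circ L)/2$. Replacing $\HH$ by $\HH\oplus\X$, $C$ by $C\times\X$, and $L$ by $(L,(\Id-L^*L)^{1/2})$, we may assume that $L$ is an isometry. The function
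\[
h\colon p\mapsto\inf\big\{\norm{y-Lp}\;\big|\;y\in C,\ L^*y=p\big\}
\]
is nonnegative, proper, and convex. It is lower semicontinuous because bounded sequences in $C$ have weak cluster points in $C$. Since
\[
\norm{Lx-y}^2=\norm{x-L^*y}^2+\norm{y-LL^*y}^2,
\]
minimizing over $y\in C$ gives $g\env=(h^2/2)\env$. Hence $g=h^2/2$.

\ref{x:2}$\Rightarrow$\ref{x:3}:
Let $C$ be the epigraph of $\sqrt{2g}$. Then $d_C^2(x,0)=\inf_p(\norm{x-p}^2+2g(p))$.

\ref{x:3}$\Rightarrow$\ref{x:1}:
Use a one-point probability space and $L\colon x\mapsto(x,0)$ in \eqref{e:comix}.
\end{proof}

\begin{example}\label{ex:soft}
The soft thresholder $\prox_{\norm{\cdot}}$ is not an expectation of projections, whatever the dimension. Indeed, two functions with the same proximity operator differ by a constant, and $\sqrt{\norm{\cdot}+\alpha}$ is not convex for any $\alpha\geq0$.
\end{example}

\section{Proximal expectations of indicator functions}\label{s:4}

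We now require the sets to lie in $\X$ itself, but we allow an error. As in \cite{AW}, functions are compared through their Moreau envelopes and their proximity operators on a ball.

\begin{definition}
Let $m\in\{1,2,\ldots\}\cup\{+\infty\}$. We denote by $\mathcal G_m$ the set of the functions $g$ in \eqref{e:exp} that arise from admissible families with at most $m$ distinct sets, with no restriction if $m=+\infty$. Further,
\begin{align*}
\delta_0(\X,m)&=\sup_{f\in\Gamma_0(\X)}\;\inf_{g\in\mathcal G_m,\;\alpha\in\RR}\norm{f\env-g\env-\alpha}_B,\\
\delta_1(\X,m)&=\sup_{f\in\Gamma_0(\X)}\;\inf_{g\in\mathcal G_m}\norm{\prox_f-\prox_g}_B.
\end{align*}
\end{definition}

The upper bounds come from two observations. At the cost of one direction of the space, a projection can imitate any proximity operator. Averaging then spreads this cost over many directions. The skew term in the first lemma is for use in Section~\ref{s:5}.

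\begin{lemma}\label{l:epi}
Let $\Y$ be a real Hilbert space, let $f\in\Gamma_0(\Y)$, and let $S$ be skew on $\Y$. Define $\widetilde S\colon(y,t)\mapsto(Sy,0)$ and, for $\rho>0$,
\[
C_\rho=\{(y,t)\in\Y\oplus\RR\mid f(y)\leq\rho(t-\rho)\}.
\]
Then $J_{N_{C_\rho}+\widetilde S}(y,t)-(J_{\partial f+S}\,y,\rho)\to0$ as $\rho\to+\infty$, uniformly on bounded sets.
\end{lemma}
\begin{proof}
Let $(y,t)$ range over a bounded set. Then $p=J_{\partial f+S}\,y$ and $u=y-p-Sp\in\partial f(p)$ remain bounded. So does $f(p)$ since, for a fixed $(p_0,u_0)\in\gra\partial f$,
\[
\scal{p-p_0}{u_0}\leq f(p)-f(p_0)\leq\scal{p-p_0}{u}.
\]
Put $\tau=\rho+f(p)/\rho$ and $\lambda=(\tau-t)/\rho$. Then $\lambda\to1$ uniformly, so $\lambda>0$ for large $\rho$. We have $(p,\tau)\in C_\rho$ and, for every $(y',t')\in C_\rho$,
\[
\scal{y'-p}{u}-\rho(t'-\tau)\leq f(y')-\rho(t'-\rho)\leq0.
\]
Thus $\lambda(u,-\rho)\in N_{C_\rho}(p,\tau)$, which means that $J_{N_{C_\rho}+\widetilde S}(y+(\lambda-1)u,t)=(p,\tau)$. By nonexpansiveness, the difference in the statement has norm at most $|\lambda-1|\,\norm{u}+|f(p)|/\rho$.
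\end{proof}

\begin{lemma}\label{l:pinch}
Let $T\colon\X\to\X$ be nonexpansive, let $k\geq1$, and let $Q_1,\ldots,Q_q$ be orthogonal projections such that $\norm{q^{-1}\sum_jQ_j}\leq1/k$. Define
\begin{equation}\label{e:Tj}
P_j=\Id-Q_j
\quad\text{and}\quad
T_j\colon x\mapsto P_jT(P_jx)+Q_jT0.
\end{equation}
Then $q^{-1}\sum_j\norm{Q_jx}\leq1/\sqrt k$ for every $x\in B$, and $\norm{T-q^{-1}\sum_jT_j}_B\leq2/\sqrt k$.
\end{lemma}
\begin{proof}
Let $x\in B$. The first claim follows from $q^{-1}\sum_j\norm{Q_jx}^2\leq1/k$ and the Cauchy--Schwarz inequality. Next,
\[
T_jx-Tx=P_j\big(T(P_jx)-Tx\big)-Q_j(Tx-T0).
\]
The first term has norm at most $\norm{Q_jx}$, and the average of the second terms has norm at most $1/k$.
\end{proof}

\begin{proposition}\label{p:upper}
Let $f\in\Gamma_0(\X)$, let $k$ be an integer such that $1\leq k\leq\dim\X$, and let $\eps>0$. Then there exist $g\in\mathcal G_{k+1}$, formed with equal weights, and $\alpha\in\RR$ such that:
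\begin{enumerate}
\item\label{u:1}
$\norm{\prox_f-\prox_g}_B\leq2/\sqrt k+\eps$.
\item\label{u:0}
$\norm{f\env-g\env-\alpha}_B\leq2/k+\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $q=k+1$ and $T=\prox_f$. Let the unit vectors $e_1,\ldots,e_q$ be the vertices of a regular simplex centered at $0$ in a $k$-dimensional subspace $V$, and let $Q_j=\scal{\cdot}{e_j}e_j$. Then
\begin{equation}\label{e:simplex}
\sum_je_j=0
\quad\text{and}\quad
\frac1q\sum_jQ_j=\frac1k\proj_V.
\end{equation}
We use the notation \eqref{e:Tj}. By Lemma~\ref{l:known}\ref{k:comp}, $P_jT$ restricts to a proximity operator on $\{e_j\}^\perp$. Apply Lemma~\ref{l:epi} to it with $S=0$, and translate the resulting sets by $Q_jT0$. Since $\proj_{C+c}x=c+\proj_C(x-c)$, this yields closed convex sets $C_{j,\rho}\subset\X$ such that
\[
\norm{\proj_{C_{j,\rho}}-T_j-\rho e_j}_B\to0\quad\text{as}\quad\rho\to+\infty.
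\]
The vectors $\rho e_j$ sum to $0$. Hence, for large $\rho$, the function $g$ associated with these sets and equal weights satisfies
\begin{equation}\label{e:close}
\Big\lVert\prox_g-\frac1q\sum_jT_j\Big\rVert_B\leq\eps.
\end{equation}

\ref{u:1}: Combine \eqref{e:close} with Lemma~\ref{l:pinch}.

\ref{u:0}: Put $u=f\env$ and $u_j(x)=u(P_jx)+\qq(Q_jx)+\scal{Q_jx}{\nabla u(0)}$. Then $\nabla u_j=\Id-T_j$. By \eqref{e:close}, $g\env-q^{-1}\sum_ju_j$ differs from its value at $0$ by at most $\eps$ on $B$. Since $u$ is convex with a nonexpansive gradient,
\[
u_j(x)-u(x)=-\scal{Q_jx}{\nabla u(x)-\nabla u(0)}+\theta_j(x)\norm{Q_jx}^2,
\quad\text{where}\quad\theta_j(x)\in[1/2,1].
\]
By \eqref{e:simplex}, the average of each of these two terms is at most $1/k$ in absolute value on $B$.
\end{proof}

We turn to lower bounds. For envelopes, a scalar soft thresholder is already a worst case up to a constant factor.

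\begin{proposition}\label{p:low0}
Suppose that $n=\min\{m,\dim\X\}$ is finite. Then $\delta_0(\X,m)\geq1/(400n)$.
\end{proposition}
\begin{proof}
Take a unit vector $e$, and put $f=|\scal{\cdot}{e}|/4$ and $u=f\env$. Then $u(0)=0$, and $u(x)=|\scal{x}{e}|/4-1/32$ whenever $|\scal{x}{e}|\geq1/4$. Therefore
\begin{equation}\label{e:huber}
\Delta u(0,e/2)=3/16
\quad\text{and}\quad
\Delta u(\pm e/2,v)=0\;\;\text{if}\;\;\norm{v}\leq1/4.
\end{equation}
Let $(C_\omega)$ be admissible with at most $m$ distinct sets, let $\alpha\in\RR$, and put $w_\omega=d_{C_\omega}^2/2$ and $\delta=\norm{u-\EE w_\omega-\alpha}_B$.

Fix $z\in\{e/2,-e/2\}$. Suppose that $z\notin C_\omega$, and write $s=d_{C_\omega}(z)$ and $\nu=\nu_{C_\omega}(z)$. Then $d_{C_\omega}(z+v)\geq\max\{s+\scal{v}{\nu},0\}$. With $t=|\scal{v}{\nu}|$, it follows that
\[
\Delta w_\omega(z,v)\geq\tfrac12(s+t)^2+\tfrac12\max\{s-t,0\}^2-s^2\geq\tfrac12t^2.
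\]
All these vectors $\nu$ lie in one $n$-dimensional subspace. Let $(b_i)$ be an orthonormal basis of it. Then $\sum_i\Delta w_\omega(z,b_i/4)$ is always nonnegative, and it is at least $1/32$ if $z\notin C_\omega$. By \eqref{e:huber}, its expectation is at most $4n\delta$. Hence $\PP[z\notin C_\omega]\leq128n\delta$.

Finally, $\Delta w_\omega(0,e/2)\leq1/4$ because $\nabla w_\omega$ is nonexpansive, and $\Delta w_\omega(0,e/2)=0$ if $C_\omega$ contains both $e/2$ and $-e/2$. Taking expectations gives $3/16-4\delta\leq64n\delta$, so $\delta\geq1/(400n)$.
\end{proof}

The lower bound for $\delta_1$ needs a finer test. Every firmly nonexpansive operator $T$ satisfies $\norm{\Delta T(x,v)}\leq\norm{v}$. A projection loses a fixed fraction of this bound when $v$ is correlated with its normal direction.

\begin{lemma}\label{l:loss}
Let $C\subset\X$ be nonempty, closed, and convex, let $a\in\X$ satisfy $d_C(a)\geq1/8$, and put $e=\nu_C(a)$. Suppose that $\scal{v}{e}\geq\kappa\norm{v}$ and that $x$ and $x\pm v$ are within distance $\kappa^2/128$ of $a$. Then
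\[
\norm{\Delta\proj_C(x,v)}\leq(1-\kappa^2/4)\norm{v}.
\]
\end{lemma}
\begin{proof}
If $\norm{y-a}\leq\kappa^2/128$, then $y\notin C$. Since $\Id-\proj_C$ is nonexpansive, we also have
\[
\norm{\nu_C(y)-e}\leq2\norm{y-a}/d_C(a)\leq\kappa^2/8.
\]
Put $t_\pm=\proj_C(x\pm v)-\proj_Cx$. Then $\scal{t_\pm}{\nu_C(x)}\leq0\leq\scal{t_\pm}{\nu_C(x\pm v)}$, and therefore $|\scal{t_\pm}{e}|\leq\kappa^2\norm{v}/8$. Put $v'=v-\scal{v}{e}e$. Firm nonexpansiveness gives $\norm{t_\pm}^2\leq\pm\scal{t_\pm}{v}$, so
\begin{align*}
\norm{2t_\pm\mp v'}^2
&=4\big(\norm{t_\pm}^2\mp\scal{t_\pm}{v}\big)\pm4\scal{t_\pm}{e}\scal{v}{e}+\norm{v'}^2\\
&\leq(\kappa^2/2+1-\kappa^2)\norm{v}^2
\leq(1-\kappa^2/4)^2\norm{v}^2.
\end{align*}
The vector $\Delta\proj_C(x,v)=t_++t_-$ is the average of $2t_+-v'$ and $2t_-+v'$.
\end{proof}

We shall build a proximity operator that loses nothing along the diagonals of certain cubic lattices. Kashin's theorem guarantees that each normal direction is correlated with one of these diagonals. The diagonal depends on the set, and Lemma~\ref{l:gauss} provides one linear functional that detects a loss along any of the diagonals involved.

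\begin{notation}\label{n:lattice}
Fix $\ell>0$. Given an orthonormal family $b=(b_i)_{1\leq i\leq k}$ and $t\in\RR^k$, write $[t]=(\ell/\sqrt k)\sum_it_ib_i$. Relative to $b$, the point $[t]$ is \emph{even} if all the $t_i$ are even integers, \emph{odd} if all are odd integers, and a \emph{diagonal} if all are $\pm1$. Diagonals have norm $\ell$. Define rounding maps on $\spa b$ by
\[
\ev[t]=\big[(2\lfloor(t_i+1)/2\rfloor)_i\big]
\quad\text{and}\quad
\od[t]=\big[(2\lfloor t_i/2\rfloor+1)_i\big].
\]
Checking each coordinate shows that, for every $x\in\spa b$ and every diagonal $v$,
\begin{equation}\label{e:round}
\norm{\ev x-x}\leq\ell,\quad
\norm{\od x-x}\leq\ell,\quad
\norm{\od x-\ev x}=\ell,\quad
\od(x+v)=\ev x+v.
\end{equation}
\end{notation}

\begin{lemma}\label{l:gauss}
In the setting of Notation~\ref{n:lattice}, let $\eps\in\left]0,1\right]$, let $V$ be a subspace of $\spa b$, and let $\gamma$ be the centered Gaussian measure on $V$ with covariance $(\ell/\eps)^2\Id$. Then, for every $1$-Lipschitzian $\varphi\colon\X\to\RR$ and every diagonal $v\in V$,
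\[
\int_V\big(\varphi(\od x)-\varphi(\ev x)\big)\gamma(dx)
-\frac12\int_V\Delta\varphi(\ev x,v)\gamma(dx)\leq2\eps\ell.
\]
\end{lemma}
\begin{proof}
The average of the translates of $\gamma$ by $v$ and $-v$ has density
\[
\psi(x)=\exp(-\eps^2/2)\cosh\big(\eps^2\scal{x}{v}/\ell^2\big)
\]
with respect to $\gamma$. We have $\int\psi\,d\gamma=1$ and $\int(\psi-1)^2d\gamma=\cosh(\eps^2)-1\leq\eps^4$. Put $\overline\varphi=\int\varphi\,d\gamma$. By the last identity in \eqref{e:round}, the left-hand side in the statement equals
\[
\int_V\big(\varphi(\od x)-\overline\varphi\big)\big(1-\psi(x)\big)\gamma(dx).
\]
By \eqref{e:round} and Lemma~\ref{l:known}\ref{k:poinc}, the first factor has $L^2(\gamma)$ norm at most $\ell+\ell/\eps$. The Cauchy--Schwarz inequality gives the bound $(\ell+\ell/\eps)\eps^2\leq2\eps\ell$.
\end{proof}

\begin{proposition}\label{p:low1}
There is an absolute constant $c>0$ such that $\delta_1(\X,m)\geq c/\sqrt n$ whenever $n=\min\{m,\dim\X\}$ is finite.
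\end{proposition}
\begin{proof}
We use Notation~\ref{n:lattice} with
\[
\eps=\frac{\kappa^2}{250},\qquad
r=\frac{\kappa^2}{640},\qquad
\ell=\frac{r\eps^2}{3\sqrt n}\leq\frac r3.
\]

\emph{Step 1: Choice of the lattices.}
If $\dim\X<+\infty$, let $b^1$ and $b^2$ be bases of $\X$ as in Lemma~\ref{l:known}\ref{k:kashin}, and let $c_1=-c_2$ be a unit vector. Otherwise, let $(c_j)_{j\geq1}$ be an orthonormal basis of $\X$ and, for every $k\geq1$, let $b^{2k-1}$ and $b^{2k}$ be bases of $\X_k=\spa\{c_1,\ldots,c_k\}$ as in that lemma. In both cases $\norm{c_i-c_j}\geq1$ for $i\neq j$, and the following property holds.
\begin{enumerate}[label={(K)}]
\item
For every finite-dimensional subspace $\Y$ of $\X$, there are two indices such that each unit vector $e\in\Y$ satisfies $\scal{v}{e}\geq\kappa\ell$ for some diagonal $v$ of one of the two corresponding families $b^j$.
\end{enumerate}
Indeed, the maximum of $\scal{v}{e}$ over the diagonals of $(b_i)_{1\leq i\leq k}$ is $(\ell/\sqrt k)\sum_i|\scal{e}{b_i}|$. In infinite dimension, it suffices to take $k$ so large that $\norm{\proj_{\X_k}e}\geq1/2$ for all unit vectors $e\in\Y$.

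\emph{Step 2: Construction of the function.}
Fix $a\in\X$ with $\norm{a}=1/2$. For each $j$ and each of the two centers $z=\pm a+4rc_j$, consider the points $z+x$ such that $\norm{x}\leq r$ and $x$ is even or odd relative to $b^j$. Let $Z\subset B$ be the set of all these points. Points with different centers are at distance at least $2r\geq6\ell$. Let $w_j$ be the diagonal $[(1,\ldots,1)]$ of $b^j$, and define
\[
R(z+x)=
\begin{cases}
-w_j/2,&\text{if $x$ is even};\\
w_j/2,&\text{if $x$ is odd}.
\end{cases}
\]
We check \eqref{e:interp} for two points $y,y'\in Z$.
\begin{itemize}
\item
If they have the same center and the same parity, then $y-y'=[2t]$ with $t\in\mathbb Z^k$, and \eqref{e:interp} reduces to $|\sum_it_i|\leq\sum_it_i^2$.
\item
If they have the same center and opposite parities, then $Ry+Ry'=0$ and $\norm{Ry-Ry'}=\ell\leq\norm{y-y'}$.
\item
If their centers differ, the left-hand side is at most $2\ell\norm{y-y'}+\ell^2\leq\norm{y-y'}^2$.
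\end{itemize}
Let $f$ be given by Lemma~\ref{l:interp}, and extend $R$ to $\X$ as $2\prox_f-\Id$. Take an admissible family $(C_\omega)$ with at most $m$ distinct sets, and put
\[
R_\omega=2\proj_{C_\omega}-\Id
\quad\text{and}\quad
\delta=\norm{\prox_f-\EE\proj_{C_\omega}}_B.
\]
We shall show that $\delta\geq\eps\ell/4$, which proves the claim with $c=r\eps^3/12$. For this we may assume that $\delta\leq1/32$.

\emph{Step 3: A fixed proportion of the sets is far from $a$ or from $-a$.}
Since $R$ is nonexpansive and has norm $\ell/2$ at the centers, $\norm{R(\pm a)}\leq5r\leq1/128$. Hence the nonnegative random variable $\theta_\omega=\scal{\proj_{C_\omega}a-\proj_{C_\omega}(-a)}{2a}$ satisfies
\[
\EE\theta_\omega\leq\tfrac12+\scal{Ra-R(-a)}{a}+2\delta\leq\tfrac58.
\]
If $d_{C_\omega}(a)$ and $d_{C_\omega}(-a)$ are both less than $1/8$, then $\theta_\omega>3/4$. This event therefore has probability at most $5/6$. Exchanging $a$ and $-a$ if necessary, we obtain $\PP[d_{C_\omega}(a)\geq1/8]\geq1/12$.

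The corresponding vectors $\nu_{C_\omega}(a)$ span a subspace of dimension at most $n$. By (K), there are an index $j$ and an event $\Omega'$ with $\PP(\Omega')\geq1/24$ such that, for every $\omega\in\Omega'$,
\begin{equation}\label{e:good}
d_{C_\omega}(a)\geq1/8
\quad\text{and}\quad
\scal{v_\omega}{\nu_{C_\omega}(a)}\geq\kappa\ell
\;\;\text{for some diagonal $v_\omega$ of $b^j$}.
\end{equation}
Choose $v_\omega$ so that it depends only on the set $C_\omega$. Then $V=\spa\{v_\omega\mid\omega\in\Omega'\}$ is a subspace of $\spa b^j$ of dimension at most $n$.

\emph{Step 4: The separating functional.}
Let $\gamma$ be the measure of Lemma~\ref{l:gauss} on $V$, with $b=b^j$. Put $G=\{x\in V\mid\norm{x}\leq r/3\}$. By Markov's inequality,
\begin{equation}\label{e:tail}
\gamma(V\smallsetminus G)\leq\frac{n(\ell/\eps)^2}{(r/3)^2}=\eps^2\leq\eps.
\end{equation}
Put $z=a+4rc_j$ and, for $F\colon\X\to\X$,
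\[
\Lambda(F)=\frac1\ell\int_G\scal{F(z+\od x)-F(z+\ev x)}{w_j}\,\gamma(dx).
\]
This functional is linear and involves only the values of $F$ at finitely many points of $Z$. It therefore commutes with $\EE$, and $|\Lambda(F)|\leq2\norm{F}_B$. By \eqref{e:round}, $\Lambda(F)\leq\ell$ for every nonexpansive $F$. By construction,
\[
\Lambda(R)=\ell\gamma(G)\geq(1-\eps)\ell.
\]

Now let $\omega\in\Omega'$ and put $\varphi=\scal{R_\omega(z+\cdot)}{w_j}/\ell$, which is $1$-Lipschitzian. For $x\in G$, the points $z+\ev x$ and $z+\ev x\pm v_\omega$ are within distance $4r+r/3+2\ell\leq\kappa^2/128$ of $a$. Since $\Delta R_\omega=2\Delta\proj_{C_\omega}$, Lemma~\ref{l:loss} and \eqref{e:good} give
\[
(\forall x\in G)\quad\tfrac12\Delta\varphi(\ev x,v_\omega)\leq(1-\kappa^2/4)\ell.
\]
For every $x\in V$, both $\frac12|\Delta\varphi(\ev x,v_\omega)|$ and $|\varphi(\od x)-\varphi(\ev x)|$ are at most $\ell$. Using Lemma~\ref{l:gauss} once and \eqref{e:tail} twice, we get
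\[
\Lambda(R_\omega)\leq(1-\kappa^2/4+4\eps)\ell.
\]
For $\omega\notin\Omega'$ we still have $\Lambda(R_\omega)\leq\ell$. Altogether,
\[
4\delta\geq\Lambda(R)-\EE\Lambda(R_\omega)
\geq\Big(\frac{\kappa^2/4-4\eps}{24}-\eps\Big)\ell\geq\eps\ell.\qedhere
\]
\end{proof}

These estimates combine into our main result, in which we use the convention $1/(+\infty)=0$.

\begin{theorem}\label{t:main}
Let $m\in\{1,2,\ldots\}\cup\{+\infty\}$, put $n=\min\{m,\dim\X\}$, and let $c>0$ be the absolute constant of Proposition~\ref{p:low1}. Then:
\begin{enumerate}
\item\label{m:1}
$c/\sqrt n\leq\delta_1(\X,m)\leq3/\sqrt n$.
\item\label{m:0}
$1/(400n)\leq\delta_0(\X,m)\leq4/n$.
\item\label{m:d}
Every proximity operator on $\X$ is a limit of expectations of projections, uniformly on bounded sets, if and only if $\dim\X=+\infty$. In that case, finite averages with equal weights suffice.
\end{enumerate}
\end{theorem}
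\begin{proof}
\ref{m:1} and \ref{m:0}:
The lower bounds are Propositions~\ref{p:low1} and \ref{p:low0}. For the upper bounds, use the single set $\{\prox_f0\}$ if $m=1$. If $m\geq2$ and $n<+\infty$, apply Proposition~\ref{p:upper} with $k=\min\{m-1,\dim\X\}\geq n/2$. If $n=+\infty$, let $k\to+\infty$.

\ref{m:d}:
For $\rho>0$, the transformation $T\mapsto\rho^{-1}T(\rho\,\cdot)$ preserves proximity operators, projections, and averages. In infinite dimension, Proposition~\ref{p:upper} therefore gives an error of at most $3\rho/\sqrt k$ on $\rho B$ for every $k$. In finite dimension, use \ref{m:1} with $m=+\infty$.
\end{proof}

\begin{remark}
The sets used in Proposition~\ref{p:upper} recede to infinity, and this cannot be avoided in general. Suppose that $g_i\in\mathcal G_{+\infty}$ and that $\prox_{g_i}\to\prox_{\norm{\cdot}}$ uniformly on bounded sets. By \eqref{e:exp}, each $\sqrt{g_i\env}$ is convex. If the numbers $(g_i\env)(0)$ had a bounded subsequence, then $\sqrt{\norm{\cdot}\env+\alpha}$ would be convex for some $\alpha\geq0$. This is impossible for a nonconstant function of sublinear growth. Hence the mean squared distance from $0$ to the sets tends to $+\infty$.
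\end{remark}

\section{Resolvent expectations with skew terms}\label{s:5}

To go beyond subdifferentials, we replace $N_C$ by $N_C+S$, where $S$ is skew. The next lemma restates, in terms of resolvents, the idea of Krauss \cite{Kra} and Fitzpatrick \cite{Fit} that a monotone operator can be represented by a function of twice as many variables.

\begin{lemma}\label{l:fitz}
Let $M$ be maximally monotone on a real Hilbert space $\Y$ and let $\eta>0$. Then there exist $f\in\Gamma_0(\Y\oplus\Y)$ and a skew operator $S$ on $\Y\oplus\Y$ such that
\[
(\forall y\in\Y)\quad
\norm{J_{\partial f+S}(y,0)-(J_My,0)}\leq\eta\norm{y-J_My}.
\]
\end{lemma}
\begin{proof}
The Fitzpatrick function of $M/2$ is
\[
F(p,u)=\sup_{(x,x^*)\in\gra(M/2)}\big(\scal{p}{x^*}+\scal{x}{u}-\scal{x}{x^*}\big).
\]
If $(p,u)\in\gra(M/2)$, monotonicity shows that the supremum is attained at $(x,x^*)=(p,u)$. Thus $F\in\Gamma_0(\Y\oplus\Y)$ and $(u,p)\in\partial F(p,u)$ at such points. Define $f(p,s)=F(p,s/\eta)$ and $S(p,s)=(s,-p)/\eta$. Given $y$, take $p=J_My$ and $u=(y-p)/2$. Then
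\[
(y-p,0)=(u,p/\eta)+(u,-p/\eta)\in(\partial f+S)(p,\eta u),
\]
that is, $J_{\partial f+S}(y,\eta u)=(p,\eta u)$. By nonexpansiveness, the error in the statement is at most $2\eta\norm{u}$.
\end{proof}

In finite dimension there is no room for the additional variables. The following lemma shows that two derivatives of the same resolvent then cannot be close to two opposite rotations.

\begin{lemma}\label{l:rank}
Suppose that $2\leq d=\dim\X<+\infty$, and put $k=\lfloor d/2\rfloor$. Let $K$ be skew and such that $-K^2$ is the orthogonal projection onto a subspace $V$ of dimension $2k$. Define the orthogonal operators $U_\pm=2(\Id\pm K)^{-1}-\Id$. Let $f\in\Gamma_0(\X)$, let $S$ be skew, and let $T_+$ and $T_-$ be the derivatives of $J_{\partial f+S}$ at two points of differentiability. Then
\[
\tr\big(U_+^*(2T_+-\Id)\big)+\tr\big(U_-^*(2T_--\Id)\big)\leq2d-k/8.
\]
\end{lemma}
\begin{proof}
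Let $r_\pm$ be the number of singular values of $T_\pm-(\Id\pm K)^{-1}$ that exceed $1/4$. Since $\norm{2T_\pm-\Id}\leq1$, the Hilbert--Schmidt norm satisfies
\[
r_\pm/4\leq\norm{2T_\pm-\Id-U_\pm}_{\mathrm{HS}}^2\leq2d-2\tr\big(U_\pm^*(2T_\pm-\Id)\big).
\]
It is therefore enough to prove that $r_++r_-\geq k$.

Put $J=J_{\partial f+S}$ and let $T\in\{T_+,T_-\}$. The pairs $(Jx,x-Jx-SJx)$ lie in $\gra\partial f$, which is cyclically monotone. Passing to the limit in difference quotients shows that the set of pairs $(Th,h-Th-STh)$, $h\in\X$, is cyclically monotone as well. Thus the linear operator $T^*(\Id-T-ST)$ is cyclically monotone, hence self-adjoint. For $p=Th$ and $p'=Th'$, this reads
\begin{equation}\label{e:sym}
\scal{h-p}{p'}-\scal{h'-p'}{p}=2\scal{Sp}{p'}.
\end{equation}

There is a subspace $H_\pm$ of codimension $r_\pm$ on which $\norm{T_\pm h-(\Id\pm K)^{-1}h}\leq\norm{h}/4$. Let $h\in H_\pm$ and $p=T_\pm h$. Since $\norm{\Id\pm K}=\sqrt2$,
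\[
\norm{p}\geq\Big(\frac1{\sqrt2}-\frac14\Big)\norm{h}
\quad\text{and}\quad
\norm{h-p\mp Kp}\leq\frac{\sqrt2}{4}\norm{h}\leq\frac45\norm{p}.
\]
In particular, $W_\pm=T_\pm(H_\pm)$ has codimension $r_\pm$, and \eqref{e:sym} gives
\[
(\forall p,p'\in W_\pm)\quad|\scal{(S\mp K)p}{p'}|\leq\tfrac45\norm{p}\,\norm{p'}.
\]
Subtracting, we find that $|\scal{Kp}{p'}|\leq\frac45\norm{p}\,\norm{p'}$ on $W=W_+\cap W_-$. If $r_++r_-<k$, the conditions $p\in W$ and $Kp\in W$ amount to fewer than $2k$ linear equations, so they have a nonzero solution $p\in V$. Taking $p'=Kp$ then gives $\norm{p}^2\leq\frac45\norm{p}^2$, a contradiction.
\end{proof}

\begin{theorem}\label{t:skew}
The following statements hold.
\begin{enumerate}
\item\label{s:inf}
Suppose that $\dim\X=+\infty$, let $A$ be maximally monotone on $\X$, and let $m\geq2$ be an integer. Then there exist nonempty closed convex sets $C_0,\ldots,C_m$, skew operators $S_0,\ldots,S_m$, and positive weights $\alpha_0,\ldots,\alpha_m$ with sum $1$ such that
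\[
\Big\lVert J_A-\sum_{j=0}^m\alpha_jJ_{N_{C_j}+S_j}\Big\rVert_B\leq\frac4{\sqrt m}.
\]
\item\label{s:fin}
Suppose that $2\leq\dim\X<+\infty$. Then there exists a maximally monotone operator $A$ such that
\[
\norm{J_A-\EE J_{\partial f_\omega+S_\omega}}_B\geq\frac1{288}
\]
for every admissible family $(\partial f_\omega+S_\omega)_{\omega\in\Omega}$ with $f_\omega\in\Gamma_0(\X)$ and $S_\omega$ skew.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{s:inf}:
Put $T=J_A$ and $\eps=1/(2\sqrt m)$. Split $\X$ into mutually orthogonal closed infinite-dimensional subspaces $\X_1,\ldots,\X_m$, put $Q_j=\proj_{\X_j}$, and use the notation \eqref{e:Tj}.

Fix $j$ and put $\Y=\X_j^\perp$. By Lemma~\ref{l:known}\ref{k:comp}, $P_jT|_\Y=J_M$ for a maximally monotone operator $M$ on $\Y$. Identify $\X_j$ isometrically with $\Y\oplus\RR$, so that $\X=(\Y\oplus\Y)\oplus\RR$. Apply Lemma~\ref{l:fitz} with small $\eta$ and then Lemma~\ref{l:epi} with large $\rho$. This yields an operator $A_j=N_{C_j}+S_j$ on $\X$ and a vector $w_j$ such that
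\[
(\forall y\in B\cap\Y)\quad\norm{J_{A_j}y-T_jy-w_j}\leq\eps.
\]
Since $T_jx=T_j(P_jx)$ and $J_{A_j}$ is nonexpansive, it follows that $\norm{J_{A_j}x-T_jx-w_j}\leq\eps+\norm{Q_jx}$ for every $x\in B$.

Put $U=m^{-1}\sum_{j=1}^mJ_{A_j}$ and $w=m^{-1}\sum_{j=1}^mw_j$. Lemma~\ref{l:pinch} with $q=k=m$ gives $\norm{U-w-T}_B\leq3/\sqrt m+\eps$. To remove $w$, take $C_0=\{U0-w/\eps\}$, $S_0=0$, $\alpha_0=\eps$, and $\alpha_j=(1-\eps)/m$ for $j\geq1$. The resulting average is $U-w-\eps(U-U0)$, which is within $3/\sqrt m+2\eps$ of $T$ on $B$.

\ref{s:fin}:
We use the notation of Lemma~\ref{l:rank}. Take $a$ with $\norm{a}=2/3$, and let $B_\pm\subset B$ be the closed balls of radius $1/3$ centered at $\pm a$. The mapping $\pm a+h\mapsto U_\pm h$ is nonexpansive on $B_+\cup B_-$, because its values have norm at most $1/3$ and the two balls are at distance $2/3$. By Kirszbraun's theorem it has a nonexpansive extension $R$ to $\X$, and $R=2J_A-\Id$ for a maximally monotone operator $A$.

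Let $\sigma$ be the uniform probability measure on the unit sphere. For a Lipschitzian mapping $F\colon\X\to\X$, put
\[
\Lambda(F)=3d\sum_\pm\int\scal{F(\pm a+e/3)}{U_\pm e}\,\sigma(de)
=\sum_\pm\frac1{\operatorname{vol}B_\pm}\int_{B_\pm}\tr\big(U_\pm^*F'(x)\big)dx,
\]
where the equality follows from Rademacher's theorem and the divergence theorem. Put $R_\omega=2J_{\partial f_\omega+S_\omega}-\Id$. The first expression shows that $|\Lambda(F)|\leq6d\norm{F}_B$ and, by Fubini's theorem, that $\Lambda(\EE R_\omega)=\EE\Lambda(R_\omega)$. The second shows that $\Lambda(R)=2d$. Averaging Lemma~\ref{l:rank} over $B_+\times B_-$ gives $\Lambda(R_\omega)\leq2d-k/8$. Hence
\[
k/8\leq\Lambda(R-\EE R_\omega)\leq12d\,\norm{J_A-\EE J_{\partial f_\omega+S_\omega}}_B,
\]
and the claim follows from $k\geq d/3$.
\end{proof}

\begin{remark}
For proximity operators, the density in infinite dimension is the limit of the finite-dimensional estimates of Theorem~\ref{t:main}. Theorem~\ref{t:skew} shows that this is not so for general resolvents. Dimension one must be excluded from \ref{s:fin}, since every maximally monotone operator on $\RR$ is a subdifferential. We do not know whether the order $1/\sqrt m$ in \ref{s:inf} is optimal, and we have not tried to optimize any of the numerical constants.
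\end{remark}

\section{Application to relaxed systems of inclusions}\label{s:6}

In \cite[Section~5]{BC}, a system of inclusions $0\in A_\omega(L_\omega x)$ is relaxed into the problem of finding a zero of one maximally monotone operator $W$. The method of \cite[Proposition~5.4]{BC} is the iteration
\begin{equation}\label{e:ppa}
x_{i+1}=x_i+\lambda_i(J_Wx_i-x_i),\quad\text{where}\quad\lambda_i\in\left]0,2\right[.
\end{equation}
In infinite dimension, any finite stretch of this iteration can be reproduced to any accuracy by applying the same method to a finite system of variational inequalities $0\in N_{C_j}x+S_jx$ posed in the same space. If $W$ is a subdifferential, a convex feasibility problem is enough.

\begin{corollary}
Suppose that $\dim\X=+\infty$, let $W$ be maximally monotone with a zero $z$, let $\rho>\norm{z}$, and let $m\geq2$ be an integer. Then there is a convex combination $U=\sum_{j=0}^m\alpha_jJ_{N_{C_j}+S_j}$ as in Theorem~\ref{t:skew}\ref{s:inf}, with all $S_j=0$ if $W$ is a subdifferential, which has the following property. If $(x_i)$ satisfies \eqref{e:ppa} with $\norm{x_0-z}\leq\rho-\norm{z}$, and if $y_0=x_0$ and $y_{i+1}=y_i+\lambda_i(Uy_i-y_i)$, then
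\[
(\forall i\geq1)\quad\norm{x_i-y_i}\leq\frac{4\rho}{\sqrt m}\sum_{l=0}^{i-1}\lambda_l.
\]
\end{corollary}
\begin{proof}
The transformation $T\mapsto\rho^{-1}T(\rho\,\cdot)$ maps $J_{N_C+S}$ to $J_{N_{C/\rho}+S}$. Hence Theorem~\ref{t:skew}\ref{s:inf}, or Proposition~\ref{p:upper} if $W$ is a subdifferential, provides $U$ within $4\rho/\sqrt m$ of $J_W$ on $\rho B$. The operators $\Id+\lambda_i(J_W-\Id)$ are nonexpansive and fix $z$, so $(x_i)$ stays in $\rho B$. The operators $\Id+\lambda_i(U-\Id)$ are nonexpansive as well. Therefore $\norm{x_{i+1}-y_{i+1}}\leq\norm{x_i-y_i}+4\rho\lambda_i/\sqrt m$, and the claim follows by induction.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AW}
H. Attouch and R. J.-B. Wets,
Isometries for the Legendre--Fenchel transform,
\emph{Trans. Amer. Math. Soc.}, vol. 296, pp. 33--60, 1986.

\bibitem{Ball}
K. Ball,
An elementary introduction to modern convex geometry,
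in: \emph{Flavors of Geometry}, pp. 1--58. Cambridge University Press, 1997.

\bibitem{BBMW}
S. Bartz, H. H. Bauschke, S. M. Moffat, and X. Wang,
The resolvent average of monotone operators: Dominant and recessive properties,
\emph{SIAM J. Optim.}, vol. 26, pp. 602--634, 2016.

\bibitem{BBW}
H. H. Bauschke, M. N. B\`ui, and X. Wang,
On sums and convex combinations of projectors onto convex sets,
\emph{J. Approx. Theory}, vol. 242, pp. 31--57, 2019.

\bibitem{Book}
H. H. Bauschke and P. L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.

\bibitem{BW}
J. Borwein and H. Wiersma,
Asplund decomposition of monotone operators,
\emph{SIAM J. Optim.}, vol. 18, pp. 946--960, 2007.

\bibitem{BLM}
S. Boucheron, G. Lugosi, and P. Massart,
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BC}
M. N. B\`ui and P. L. Combettes,
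Integral resolvent and proximal mixtures,
arXiv:2311.04790.

\bibitem{BF}
D. Butnariu and S. D. Fl{\aa}m,
Strong convergence of expected-projection methods in Hilbert spaces,
\emph{Numer. Funct. Anal. Optim.}, vol. 16, pp. 601--636, 1995.

\bibitem{CW}
M.-D. Choi and P. Y. Wu,
Convex combinations of projections,
\emph{Linear Algebra Appl.}, vol. 136, pp. 25--42, 1990.

\bibitem{Com}
P. L. Combettes,
Resolvent and proximal compositions,
\emph{Set-Valued Var. Anal.}, vol. 31, art. 22, 2023.

\bibitem{CC}
P. L. Combettes and D. J. Cornejo,
Variational analysis of proximal compositions and integral proximal mixtures,
arXiv:2408.07235.

\bibitem{Fit}
S. Fitzpatrick,
Representing monotone operators by convex functions,
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, vol. 20, pp. 59--65, 1988.

\bibitem{Kas}
B. S. Kashin,
Diameters of some finite-dimensional sets and classes of smooth functions,
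\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 41, pp. 334--351, 1977.

\bibitem{Kra}
E. Krauss,
A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions,
\emph{Nonlinear Anal.}, vol. 9, pp. 1381--1399, 1985.

\bibitem{Mor}
J. J. Moreau,
Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France}, vol. 93, pp. 273--299, 1965.

\bibitem{THG}
A. B. Taylor, J. M. Hendrickx, and F. Glineur,
Smooth strongly convex interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.}, vol. 161, pp. 307--345, 2017.

\bibitem{Wel}
J. C. Wells,
Differentiable functions on Banach spaces with Lipschitz derivatives,
\emph{J. Differential Geom.}, vol. 8, pp. 135--152, 1973.

\bibitem{Zar}
E. H. Zarantonello,
Projections on convex sets in Hilbert space and spectral theory,
in: \emph{Contributions to Nonlinear Functional Analysis}, pp. 237--424. Academic Press, 1971.

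\end{thebibliography}
\end{document}
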